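\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\par\noindent{Proof\quad}}{\hfill$\Box$\bigskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\rm E}}
\newcommand{\V}{{\rm V}}

\begin{document}
\begin{center}
{\LARGE\bf Quantum Cram\'er-Rao Type Bounds\\[.3em]
Attained by a Corrected Sample Mean\par}
\vskip 1.5em
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A short proof is given of the theorem of Hayashi and Matsumoto that one
adaptive estimator attains the quasi-quantum Cram\'er-Rao type bound
asymptotically at every point of the model. The measurement is chosen by a
worst-case criterion over a confidence set, and the estimate is a corrected
sample mean. The proof covers identifiable, continuously differentiable
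models in a separable Hilbert space. It also attains the collective bound
exactly.
\end{abstract}

\section{Introduction}
In quantum estimation theory \cite{Helstrom,Holevo}, an unknown state
$\rho_\theta$ is to be inferred from measurements of our own choosing. The
infimum $C_\theta(G)$ of the weighted mean square error of locally unbiased
estimators is defined separately at each $\theta$, and the measurements which
approach it depend on $\theta$. One therefore asks for a single adaptive
estimator, measuring $n$ samples one at a time, such that
\begin{equation}\label{goal}
\lim_{n\to\infty} n\Tr G\V_\theta[\hat\theta_n]=C_\theta(G)
\qquad\mbox{for all }\theta .
\end{equation}

The question goes back to Nagaoka \cite{Nagaoka}. Hayashi and Matsumoto
\cite[Theorem 2]{HM} obtained (\ref{goal}) by a two-step method, which was
found independently by Gill and Massar \cite{GM}. The calculation in
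\cite{HM} is brief because the hard part, a uniform expansion of the mean
square error of maximum likelihood estimates, is one of the hypotheses.
Fujiwara \cite{Fujiwara} and Gong and Bash \cite{GB} proved asymptotic
normality of adaptive estimates, which does not by itself control the mean
square error.

The closest work, and the simplest proof known to us which starts from
conditions on the model, is that of Matsumoto \cite[Section 3]{Matsumoto}.
He averages the outcomes of an estimator which is locally unbiased at a
preliminary estimate. The upper bound then comes from a second order Taylor
expansion, an assumed fourth moment bound for the preliminary estimate, and
a semicontinuity lemma for the optimal error. To match it with the lower
bound, he proves asymptotic unbiasedness by means of symmetric logarithmic
derivatives.

None of these steps is needed below. We correct the sample mean by solving a
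contraction equation, which makes the rate of the preliminary estimate
irrelevant. We choose the measurement by minimizing a worst-case cost over a
confidence set. It can then be compared with {\it one fixed} measurement,
nearly optimal at the true parameter, and no family of optimal measurements
has to be controlled. A penalty term in the cost makes this one comparison,
inequality (\ref{squeeze}), yield both the upper and the lower half of
(\ref{goal}).

Several ingredients are borrowed. The two-step scheme is from \cite{HM,GM}.
The averaging of bounded outcomes and the truncation in Lemma \ref{bounded}
are from \cite{Matsumoto}. Worst-case risk over a small neighborhood is used
in a two-step scheme by Hayashi \cite[Proposition 3]{Hayashi}. The corrected
mean is the classical method of moments, analyzed as in the usual proof of
the inverse function theorem. Our contribution is the penalized selection
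rule and the resulting proof.

\section{Preliminaries}\label{prelim}
Let $\{\rho_\theta\,|\,\theta\in\Theta\subset\R^m\}$ be a family of density
operators in a separable Hilbert space ${\cal H}$. We take $\Theta$ to be a
union of compact convex sets $K_1,K_2,\dots$ with interior points; every
open set is such a union. The model is assumed {\it smooth}: for each bounded
operator $B$, the function $\tr\rho_\theta B$ is differentiable on $\Theta$
with continuous partial derivatives $\tr\partial_k\rho_\theta B$, where the
operators $\partial_k\rho_\theta$ are of trace class.

An estimator consists of a positive operator valued measure (POM) $M$ and an
$\R^m$-valued function $\hat\theta$ of its outcome. Its mean square error
matrix is denoted by $\V_\theta[\hat\theta]$. It is {\it locally unbiased} at
$\theta$ if this matrix is finite and
\[
\int\hat\theta^j(\omega)\tr\rho_\theta M({\rm d}\omega)=\theta^j,\qquad
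\int\hat\theta^j(\omega)\tr\partial_k\rho_\theta M({\rm d}\omega)=\delta^j_k ,
\]
with absolutely convergent integrals. For a real symmetric matrix $G\ge0$,
the {\it quasi-quantum Cram\'er-Rao type bound} $C_\theta(G)$ is the infimum
of $\Tr G\V_\theta[\hat\theta]$ over these estimators. By scaling we assume
$G\le I$. A sequence of estimators is {\it MSE consistent} at $\theta$ if
$\V_\theta[\hat\theta_n]\to0$.

Call a POM $X$ on $\R^m$ a {\it probe} if it has bounded support, and let
$L=L(X)$ be the largest Euclidean norm of a point of the support. We write
$X$ also for the outcome, and set
\[
f(t)=\E_tX,\qquad A_t=\left[\partial_kf^j(t)\right],\qquad
\sigma_t=\left(\Tr G\Cov_tX\right)^{1/2}.
\]
The moments of $X$ have the form $\tr\rho_tB$ with $B$ bounded, so $A_t$ and
$\sigma_t$ are continuous in $t$.

\begin{lem}\label{bounded}
$C_\theta(G)^{1/2}=\inf\{\sigma_\theta(X)\,|\,
X\mbox{ is a probe with }A_\theta(X)=I\}$.
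\end{lem}
\begin{pf}
If $A_\theta(X)=I$, then $X-f(\theta)+\theta$ is locally unbiased with error
$\sigma_\theta(X)^2$. Conversely, let $\hat\theta$ be locally unbiased, and
put $X_r=\hat\theta\,1_{\{|\hat\theta|\le r\}}$. By dominated convergence,
$A_\theta(X_r)\to I$ and $\Cov_\theta X_r\to\V_\theta[\hat\theta]$ as
$r\to\infty$. Thus, for large $r$, the probe $A_\theta(X_r)^{-1}X_r$ has
Jacobian $I$ at $\theta$, and its covariance tends to
$\V_\theta[\hat\theta]$.
\end{pf}

\section{The bound for separate measurements}
\subsection{Bounds for a fixed measurement}
Let $S\subset\Theta$ be nonempty, compact and convex. For a probe $X$, put
\[
\eta=\max_{t\in S}\|A_t-I\|,\qquad d=\eta L ,
\]
where $\|\cdot\|$ is the operator norm. We say that $X$ is {\it suited} to
$S$ if $\eta\le1/2$.

Suppose that it is, and let $\pi$ be the nearest point projection of $\R^m$
onto $S$. By the mean value inequality, the map $b(u)=f(\pi u)-\pi u$ is
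$\eta$-Lipschitz on $\R^m$. So, if $\bar X$ is the average of the outcomes of
$X$ on $N$ samples, the equation
\begin{equation}\label{fixed}
T=\bar X-b(T)
\end{equation}
has a unique solution, which is continuous in $\bar X$, by the contraction
principle. We call $T$ the {\it corrected mean}.

\begin{lem}\label{local}
If $X$ is suited to $S$ and $\theta\in S$, then
\begin{gather}
C_\theta(G)^{1/2}\le\sigma_\theta+2d,\label{low}\\
\left|\left(N\Tr G\V_\theta[T]\right)^{1/2}-\sigma_\theta\right|\le2d,
\qquad N\Tr\V_\theta[T]\le4L^2.\label{risk}
\end{gather}
\end{lem}
\begin{pf}
We use the triangle inequality for the seminorm
$(\E_\theta\,{}^tYGY)^{1/2}$ of a random vector $Y$, which is at most
$(\E_\theta|Y|^2)^{1/2}$.

The probe $A_\theta^{-1}X$ has Jacobian $I$ at $\theta$. It differs from $X$
by at most $2d$, since $\|A_\theta^{-1}-I\|\le2\eta$. Hence Lemma
\ref{bounded} gives (\ref{low}).

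Put $Z=\bar X-f(\theta)$. Subtracting $\theta=f(\theta)-b(\theta)$ from
(\ref{fixed}), we get
\[
|T-\theta-Z|=|b(T)-b(\theta)|\le\eta|T-\theta| .
\]
Therefore $|T-\theta|\le2|Z|$ and $|T-\theta-Z|\le2\eta|Z|$. Since
$N\E_\theta\,{}^tZGZ=\sigma_\theta^2$ and $N\E_\theta|Z|^2\le L^2$, this
proves (\ref{risk}).
\end{pf}

\subsection{An estimator attaining the bound}
Take a dense sequence $e_1,e_2,\dots$ of unit vectors in ${\cal H}$. Let
$M_0$ be the POM with $M_0(j)=2^{-j}|e_j\rangle\langle e_j|$ for $j\ge1$ and
$M_0(0)=I-\sum_{j\ge1}M_0(j)$. The probabilities $p_j(t)=\tr\rho_tM_0(j)$ are
continuous in $t$ and determine $\rho_t$. For $n\ge3$ we proceed as follows.
\begin{quote}
{\it Step 1.} Measure $n_0=\lceil\sqrt n\,\rceil$ samples with $M_0$. From
the relative frequencies $\hat p_j$, form
\[
D=\{t\in\Theta\,:\,|t|\le n,\ \
|p_j(t)-\hat p_j|\le n^{-1/8}\ \ (1\le j\le n)\}.
\]
Find the first $K_i$ which meets $D$, and let $S$ be the convex hull of the
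compact set $D\cap K_i$.

{\it Step 2.} Among the probes suited to $S$ with $L\le n^{1/4}$, choose one
whose {\it cost}
\[
\Gamma(X,S)=\max_{t\in S}\sigma_t+3d
\]
is within $1/n$ of the infimum. Measure the other $N=n-n_0$ samples with it,
and let $\hat\theta_n$ be the corrected mean.
\end{quote}
If $D$ is empty or there is no such probe, set $\hat\theta_n=0$. Step 1 has
countably many outcomes, so the choice in Step 2 is automatically measurable.
By (\ref{fixed}), we always have $|\hat\theta_n|\le2L+n\le3n$.

\subsection{Regularity condition}
For a smooth model, the only condition needed is identifiability:
\begin{itemize}
\item[(A)] The map $\theta\mapsto\rho_\theta$ is one-to-one.
\end{itemize}
This is necessary for any consistent estimator to exist, so it follows from
condition (B.1) of \cite{HM}, the consistency of a preliminary estimate. We
do not use the boundedness of $\Theta$ (B.2), the conditions on the maximum
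likelihood estimate (B.3--4), or the continuity condition on the Fisher
information (B.5). The degree of smoothness of $\rho_\theta$ is left
unspecified in \cite{HM}; the Remark below treats (B.1--5) without our
smoothness assumption.

\begin{lem}\label{pilot}
Assume {\rm (A)}, and fix $\theta\in\Theta$ and $\delta>0$. For all large
$n$, the following event has probability at least $1-2n\exp(-2n^{1/4})$ under
$\rho_\theta$: the set $S$ is defined, contains $\theta$, and lies within
distance $\delta$ of $\theta$.
\end{lem}
\begin{pf}
Hoeffding's inequality \cite{Hoeffding} states that a relative frequency in
$n_0$ independent trials deviates from its mean by more than $a$ with
probability at most $2\exp(-2n_0a^2)$. Hence, once $n\ge|\theta|$, we have
$\theta\in D$ with at least the stated probability.

Let $K_l$ be the first of the sets which contains $\theta$. Then
\[
F=K_1\cup\dots\cup K_{l-1}\cup\{t\in K_l:|t-\theta|\ge\delta\}
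\]
is compact and omits $\theta$. Its compact subsets
\[
F_n=\{t\in F:|p_j(t)-p_j(\theta)|\le2n^{-1/8}\ \ (1\le j\le n)\}
\]
decrease, and have empty intersection by (A). So $F_n$ is empty for large
$n$. If $\theta\in D$, then $D\cap F\subset F_n=\emptyset$. Step 1 therefore
selects $K_l$, and $S$ has the required properties.
\end{pf}

\subsection{Proof of attainability}
\begin{thm}\label{main}
Let the model be smooth and satisfy {\rm (A)}. At every $\theta\in\Theta$
with $C_\theta(G)<\infty$, the estimator $\hat\theta_n$ is MSE consistent and
\[
\lim_{n\to\infty}n\Tr G\V_\theta[\hat\theta_n]=C_\theta(G).
\]
\end{thm}
\begin{pf}
Put $c=C_\theta(G)^{1/2}$ and fix $\epsilon>0$. By Lemma \ref{bounded}, there
is a probe $X^*$ with $A_\theta(X^*)=I$ and $\sigma_\theta(X^*)<c+\epsilon$.
By continuity, there is $\delta>0$ such that $X^*$ is suited to every $S$
lying within distance $\delta$ of $\theta$, with
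$\Gamma(X^*,S)\le c+\epsilon$.

Let $n$ be large, and fix an outcome of Step 1 in the event of Lemma
\ref{pilot}. Then $X^*$ is a candidate in Step 2. So the probe $X$ actually
chosen satisfies
\begin{equation}\label{squeeze}
\sigma_\theta+3d\ \le\ \Gamma(X,S)\ \le\ c+2\epsilon\ \le\
\sigma_\theta+2d+2\epsilon ,
\end{equation}
where the last inequality is (\ref{low}). It follows that $d\le2\epsilon$,
and then that $|\sigma_\theta-c|\le4\epsilon$. By (\ref{risk}), the
conditional mean square error matrix $\V$ of $\hat\theta_n$ satisfies
\begin{equation}\label{cond}
\left|(N\Tr G\V)^{1/2}-c\right|\le8\epsilon,\qquad \Tr\V\le4\sqrt n/N .
\end{equation}

Now average over Step 1. The complement of the event contributes at most
$(3n+|\theta|)^2\cdot2n\exp(-2n^{1/4})=o(1/n)$ to
$\Tr\V_\theta[\hat\theta_n]$. Since $N/n\to1$ and $\epsilon$ is arbitrary,
(\ref{cond}) gives both assertions.
\end{pf}

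\noindent{\bf Remark.}
The theorem does not depend on this remark, which covers models satisfying
(B.1--5) whose derivative need not be continuous. In \cite{HM}, the second
measurement is optimal up to a tolerance $\epsilon'$ at a preliminary
estimate $\check\theta$, and the final estimate is the maximum likelihood
estimate. Conditions (B.4--5) postulate the counterpart of (\ref{cond}):
$|N\Tr G\V-C_\theta(G)|<2\epsilon+2\epsilon'$ for large $n$ and all
$\check\theta$ near $\theta$. As $\Theta$ is bounded, averaging gives
(\ref{goal}) up to $2\epsilon'$, and exactly when $\epsilon'=0$, provided that
$\check\theta$ leaves each neighborhood of $\theta$ with probability
$o(1/n)$.

This rate is missing from (B.1), as noted in \cite{GB}. The standard majority
device \cite{NY} supplies it. Compute the consistent estimate on each of
$q=\lfloor n^{1/4}\rfloor$ groups of $q$ samples. Let $\check\theta$ be the
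result around which the smallest closed ball containing more than $q/2$
results can be drawn. If more than $q/2$ results are within $\delta$ of
$\theta$, that ball has radius at most $2\delta$ and contains one of them, so
$|\check\theta-\theta|\le3\delta$. The opposite case has probability at most
$2^q\alpha_q^{q/2}=o(1/n)$, where $\alpha_q\to0$ is the probability that one
result is farther than $\delta$ from $\theta$.

\section{Use of collective measurements}
We now allow any POM in ${\cal H}^{\otimes n}$. Assume that each model
$\{\rho_\theta^{\otimes k}\}$ is smooth. By the product rule, this holds if
$\rho_\theta$ is continuously differentiable in trace norm. Let
$C^k_\theta(G)$ be the bound of Section \ref{prelim} for this model. The
{\it quantum Cram\'er-Rao type bound} of \cite{HM} is
$C^Q_\theta(G)=\liminf_{k\to\infty}kC^k_\theta(G)$.

Theorem 4 of \cite{HM} approaches this bound within $\epsilon$, using blocks
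of a length fixed in advance. If Step 2 selects the length as well, the
$\epsilon$ disappears.

\begin{thm}
Assume {\rm (A)}. There is one sequence of estimators $\hat\theta_n$ in
${\cal H}^{\otimes n}$ which, at every $\theta$ with $C^Q_\theta(G)<\infty$,
is MSE consistent and satisfies
\[
\lim_{n\to\infty}n\Tr G\V_\theta[\hat\theta_n]=C^Q_\theta(G).
\]
\end{thm}
\begin{pf}
Averaging a probe in ${\cal H}^{\otimes k}$ over $\lfloor n/k\rfloor$ blocks
preserves $f$ and divides the covariance by $\lfloor n/k\rfloor$. By Lemma
\ref{bounded}, $C^n_\theta(G)\le C^k_\theta(G)/\lfloor n/k\rfloor$ for
$n\ge k$. Hence $C^Q_\theta(G)=\inf_kkC^k_\theta(G)$. Put
$c=C^Q_\theta(G)^{1/2}$.

In Step 2, admit probes in ${\cal H}^{\otimes k}$ for all $k\le n^{1/4}$, with
$\sigma_t$ and $d$ both multiplied by $\sqrt k$. Apply the chosen probe to
$N=\lfloor(n-n_0)/k\rfloor$ blocks. In this normalization, Lemma \ref{local}
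for the model $\{\rho_\theta^{\otimes k}\}$ gives
\[
c\le\left(kC^k_\theta(G)\right)^{1/2}\le\sigma_\theta+2d,\qquad
\left|\left(kN\Tr G\V_\theta[T]\right)^{1/2}-\sigma_\theta\right|\le2d .
\]
Lemma \ref{bounded} provides a probe $X^*$, of some fixed block length, with
$A_\theta(X^*)=I$ and $\sigma_\theta(X^*)<c+\epsilon$. So (\ref{squeeze})
holds as before, and so does (\ref{cond}), with $kN$ in place of $N$ in its
first inequality. Uniformly in $k\le n^{1/4}$, we have $kN/n\to1$ and
$\sqrt n/N\to0$. Averaging over Step 1 completes the proof.
\end{pf}

\begin{thebibliography}{99}
\bibitem{Helstrom} C.~W. Helstrom, {\it Quantum Detection and Estimation
Theory}, Academic Press (1976).
\bibitem{Holevo} A.~S. Holevo, {\it Probabilistic and Statistical Aspects of
Quantum Theory}, North-Holland (1982).
\bibitem{Nagaoka} H. Nagaoka, On the parameter estimation problem for quantum
statistical models, Proc. 12th Symposium on Information Theory and Its
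Applications, 577--582 (1989).
\bibitem{HM} M. Hayashi and K. Matsumoto, Statistical model with measurement
degree of freedom and quantum physics, arXiv:quant-ph/0308150 (2003);
Japanese original in Surikaiseki Kenkyusho Kokyuroku 1055 (1998).
\bibitem{GM} R.~D. Gill and S. Massar, State estimation for large ensembles,
Phys. Rev. A 61, 042312 (2000).
\bibitem{Fujiwara} A. Fujiwara, Strong consistency and asymptotic efficiency
for adaptive quantum estimation problems, J. Phys. A 39, 12489 (2006);
corrigendum, 44, 079501 (2011).
\bibitem{GB} Z. Gong and B.~A. Bash, Two-stage quantum estimation and the
asymptotics of quantum-enhanced transmittance sensing, arXiv:2402.17922
(2024).
\bibitem{Matsumoto} K. Matsumoto, On the first order asymptotic theory of
quantum estimation, arXiv:1005.4759 (2010).
\bibitem{Hayashi} M. Hayashi, Comparison between the Cramer-Rao and the
mini-max approaches in quantum channel estimation, Commun. Math. Phys. 304,
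689--709 (2011); arXiv:1003.4575.
\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded
random variables, J. Amer. Statist. Assoc. 58, 13--30 (1963).
\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, {\it Problem Complexity and
Method Efficiency in Optimization}, Wiley (1983).
\end{thebibliography}
\end{document}
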